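# Parallel Acquisition with Arbitrarily Many Sensors: A Width Theorem and the Limit of the Multi-Sensor Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel acquisition, each of $C$ sensors takes $p$ measurements of a signal in $\mathbb C^N$, which it sees through a fixed profile. We ask how small $p$ can be when the sensors share one Gaussian or Rademacher matrix and $C$ is arbitrary, possibly much larger than $p$.

For jointly isometric normal profiles and $p\gtrsim\log(2N)$, we prove a Gaussian width bound for every bounded signal set. It measures the multi-sensor gain by a nuclear norm, and contains no coherence parameter or logarithmic factor.

For diagonal profiles, we deduce that basis pursuit recovers all $s$-sparse vectors from $O(p_0\log(eN/s)+\log(2N))$ measurements per sensor. Here $p_0$ is the number needed, at constant $\ell_1$ noise amplification, by the best scheme that knows the support in advance.

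Finally, we consider diagonal profiles that solve the Helmholtz equation in dimension $d\ge2$, with a fixed wavenumber in $(0,1]$. If the number of sensors is unrestricted and $s$ exceeds a suitable power of $\log N$, then the optimal $p$ for stable recovery is of exact order $s^{1/d}$.

## I. Introduction

A single Gaussian sensor recovers all $s$-sparse vectors in $\mathbb C^N$ from about $s\log(eN/s)$ measurements. For other signal sets, a sufficient number is given by a squared Gaussian width [7], [8]. This paper develops the corresponding theory for the multi-sensor model of Chun, Li and Adcock [1], [2].

Given *sensor profiles* $H_1,\dots,H_C\in\mathbb C^{n\times N}$ and a $p\times n$ sampling matrix $G$, the data are
$$
y=Ax+e,\qquad Ax=p^{-1/2}\,G\,\mathcal Hx,\qquad \mathcal Hx=[\,H_1x\ \cdots\ H_Cx\,].
\tag{1}
$$
There are $m=pC$ measurements in total. Since all sensors use the same $G$, this is called *identical sampling*. The profiles obey the joint isometry condition $\sum_cH_c^*H_c=I$. We assume $\|e\|_2\le\eta$, and write $\hat x$ for any solution of basis pursuit,
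$$
\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\eta .
\tag{2}
$$
The question behind [1] is how far the additional sensors reduce $p$.

### A. Applications

In parallel magnetic resonance imaging, the $H_c$ are diagonal coil sensitivities and $p$ measures scan time. In imaging with coded masks or structured illumination [4], the rows of $G$ are the masks and $p$ counts exposures. Circulant profiles model multi-view imaging [1].

In such systems it can be easier to add sensors than exposures, so the regime $C\gg p$ matters. However, physical sensitivities obey a wave equation, and this restricts what further sensors can contribute. For linear reconstruction, this restriction has been studied in [6].

### B. Contributions

For identical sampling, [1] gives a sufficient condition for recovering one fixed vector through diagonal profiles. Chun and Adcock [3] later obtained uniform guarantees from restricted isometry estimates. Their bound with the optimal logarithm shows no gain for normal profiles. Their other bound has four logarithmic factors, and shows no gain for diagonal profiles with sparsity in the canonical basis. The condition $p\gtrsim s\log N$ of Bahmani and Romberg [4] also does not improve with $C$. Adcock, Boyer and Brugiapaglia [5] give support-dependent bounds for a fixed vector with random signs.

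We prove three main results.

1. **A width theorem for any number of sensors** (Theorem 2). Let the profiles be normal and $p\gtrsim\log(2N)$. With high probability, every null vector $z$ of $A$ in a given bounded set $\mathcal Z$ satisfies $\|\mathcal Hz\|_*\lesssim w(\mathcal Z)/\sqrt p$. A robust version also holds.

2. **A characterization for diagonal profiles** (Theorems 5 and 8). A quantitative Rado–Horn condition is necessary for stable recovery, whatever the normalized sampling matrix and the decoder. At fixed noise amplification, it suffices for uniform recovery by (2), at the cost of one logarithm.

3. **The limit for wave sensors** (Theorem 11). Fix a wavenumber in $(0,1]$, let $d\ge2$, and let $s$ exceed a suitable power of $\log N$. Then order $s^{1/d}$ measurements per sensor are necessary for stable recovery with any array, and sufficient with a large plane-wave array. Restricted isometry arguments cannot reach this exponent (§IV-C).

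For $C=1$, the first result is the classical low-$M^*$ estimate [7], [8]. Matrix forms of the Gaussian min–max theorem [9]–[11] also treat a matrix shared by several columns, with the aim of finding exact constants. To our knowledge, they do not give a bound free of $C$.

We do not optimize constants. Our upper bounds concern Gaussian and Rademacher sampling only. The lower bounds also cover Fourier sampling.

### C. Notation

For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ are extended by zeros, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The error of best $s$-term approximation in $\ell_1$ is $\sigma_s(x)_1$. The width of $\mathcal Z\subset\mathbb C^N$ is $w(\mathcal Z)=\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle$, where $g$ is standard Gaussian in $\mathbb C^N=\mathbb R^{2N}$.

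The constants $K,\kappa>0$ and those implied by $\lesssim$ are absolute, except in §IV, where they may depend on $d$. In a hypothesis, $a\gtrsim b$ means $a\ge Kb$ for a sufficiently large $K$.

## II. Arbitrary signal sets: Uniform recovery

### A. Setup

Unless stated otherwise, $G$ is a real matrix with independent standard Gaussian entries or independent Rademacher entries. We assume
$$
\sum_cH_c^*H_c=I,\qquad \sum_cH_cH_c^*\preceq I .
\tag{3}
$$
For normal profiles, including diagonal and circulant ones, the second condition follows from the first.

*Distinct sampling*, with an independent matrix for each sensor, is also covered, for all jointly isometric profiles. Place the independent matrices side by side in $G$, and replace $H_c$ by $e_c\otimes H_c$.

For $r\ge1$, define
$$
\|X\|_{[r]}=\max\{\langle W,X\rangle:\|W\|\le1,\ \|W\|_2^2\le r\}.
$$
Equivalently, this is the maximum of $\sum_i\vartheta_i\varsigma_i(X)$ over $0\le\vartheta_i\le1$ with $\sum_i\vartheta_i^2\le r$. In particular, $\|\mathcal Hz\|_{[1]}=\|z\|_2$ and $\|\mathcal Hz\|_{[C]}=\|\mathcal Hz\|_*$. The ratio $\|\mathcal Hz\|_*^2/\|z\|_2^2\in[1,C]$ is the effective number of sensors that see $z$.

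We use three standard tools.

**(T1) Majorizing measures** [12, Ch. 2]. Every finite set $\mathcal Z$ has subsets $T_i$, $i\ge0$, with $|T_i|\le2^{2^i}$ and $\sum_i2^{i/2}\operatorname{dist}(z,T_i)\lesssim w(\mathcal Z)$ for all $z\in\mathcal Z$. Moreover, suppose a random vector $V$ satisfies $\mathbb Ee^{\langle\Theta,V\rangle}\le e^{\|\Theta\|_2^2}$ for all $\Theta$. Then the mean of any seminorm of $V$ is at most $K$ times its mean under the standard Gaussian law.

**(T2) Convex concentration** [13]. Let $\xi$ be standard Gaussian, or have independent real or complex entries of modulus at most one. If $f$ is convex and 1-Lipschitz, then $\mathbb P(|f(\xi)-\operatorname{Med}f(\xi)|>t)\le4e^{-t^2/16}$.

**(T3) The matrix Laplace transform bound** [14, Thm. 3.6.1]. Independent Hermitian matrices $Y_i$ satisfy $\mathbb E\lambda_{\max}(\sum_iY_i)\le\log\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$.

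### B. Uniform recovery guarantee

Put $Z(z)=[\operatorname{Re}\mathcal Hz,\ \operatorname{Im}\mathcal Hz]\in\mathbb R^{n\times2C}$. This map is real-linear, and
$$
\|Z(z)\|_2=\|z\|_2,\qquad \|GZ(z)\|_2=\sqrt p\,\|Az\|_2,\qquad \|\mathcal Hz\|_{[r]}\le\sqrt2\,\|Z(z)\|_{[r]}.
$$
For $V\in\mathbb R^{p\times2C}$, define the seminorm
$$
\|V\|_{\mathcal H}=\sup_{\|z\|_2\le1}\|Z(z)V^\top\|_2 .
$$
The operator norm of a Gaussian $V$ grows like $\sqrt C$, but this seminorm does not.

**Lemma 1 (Random combinations of sensors).** *If (3) holds, $p\ge\log N$, and $\Gamma\in\mathbb R^{p\times2C}$ is standard Gaussian, then $\mathbb E\|\Gamma\|_{\mathcal H}\lesssim\sqrt p$.*

*Proof.* Treat the two halves of $\Gamma$ separately. It suffices to prove $\mathbb E\|\sum_{i\le p}B_i^*B_i\|\lesssim p$, where $B_i=\sum_{c\le C}\Gamma_{ic}H_c$.

We use the pairing estimate familiar from the operator Khintchine inequality [15]. By Wick's formula, $\mathbb E(B_i^*B_i)^l$ is a sum over $(2l-1)!!$ pairings. Read the term of one pairing from right to left, keeping each open summation index in a tensor factor $\mathbb C^C$. A letter that opens an index acts as $x\mapsto\sum_cH_cx\otimes e_c$ or $x\mapsto\sum_cH_c^*x\otimes e_c$. A letter that closes an index acts as the adjoint of such a map.

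All these maps are contractions by (3), so each term has norm at most one. Hence
$$
\mathbb Ee^{B_i^*B_i/4}\preceq\sum_{l\ge0}\frac{(2l-1)!!}{4^l\,l!}\,I=\sqrt2\,I .
$$
Now (T3) gives $\mathbb E\|\sum_iB_i^*B_i\|\le4\log N+2p\log2$. ∎

**Theorem 2 (Width theorem for parallel acquisition).** *Assume (3) and $p\gtrsim\log(2N)$. Let $\mathcal Z\subset\mathbb C^N$ be bounded and nonempty. With probability at least $1-e^{-\kappa p}$,*
$$
\|\mathcal Hz\|_{[r]}\lesssim\frac{w(\mathcal Z)}{\sqrt p}+\sqrt r\,\|Az\|_2\qquad\text{for all }z\in\mathcal Z,\ r\ge1 .
\tag{4}
$$

We will construct a matrix $V$ that correlates well with $GZ(z)$. Successive approximations to $z$ supply geometrically growing blocks of singular directions. A block of rank $t$ carries about $pt$ degrees of randomness, which pays for the complexity of its approximation.

The difficulty is to keep $\|V\|_{\mathcal H}$ small for every $z$. For this we combine conditional expectations with the nearest-point idea from discrepancy theory [16].

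*Proof.* By exhausting a countable dense subset, we may assume $\mathcal Z$ is finite. Let $b\ge2$ be an absolute integer, fixed in Step 3. We may assume that $p\ge b$ and that $p$ is large. Put $\nu_l=pb^l$, and choose $\ell$ with $b^\ell\ge2C$ and $2^{\nu_\ell/b}\ge|\mathcal Z|$.

By (T1), there are $\mathcal Z_0,\dots,\mathcal Z_\ell\subset\mathcal Z$ with $\mathcal Z_\ell=\mathcal Z$, $|\mathcal Z_l|\le2^{\nu_l/b}$, and
$$
\sum_{l\le\ell}b^{l/2}\operatorname{dist}(z,\mathcal Z_l)\lesssim w(\mathcal Z)/\sqrt p\qquad(z\in\mathcal Z).
\tag{5}
$$

*Step 1: A game.* In round $l=0,\dots,\ell$, an opponent plays a point $z_l\in\mathcal Z_l$ and a weight $\theta_l\in\{0,b^{-l},2b^{-l},\dots,1\}$. We reply with a matrix $X_l\in(\frac1{10}\mathbb Z)^{p\times b^l}$.

The points played determine matrices $R_l\in\mathbb R^{2C\times b^l}$ and $U_l\in\mathbb R^{n\times b^l}$ as follows. Let $\Pi_l$ project onto the orthogonal complement of the ranges of $R_0,\dots,R_{l-1}$. Its corank is less than $b^l$. Put
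$$
\tau_l=\varsigma_{b^l}\big(Z(z_l)\Pi_l\big).
$$
If $\tau_l>0$, a singular value decomposition gives $U_l$ with orthonormal columns and $R_l$ such that
$$
\Pi_lR_l=R_l,\qquad\|R_l\|\le1,\qquad Z(z_l)R_l=\tau_lU_l .
$$
Fix one such choice. If $\tau_l=0$, set $R_l=0$ and $U_l=0$.

The ranges of the $R_l$ are orthogonal, so $\sum_lR_lR_l^\top\preceq I$. Define
$$
V_l=\sum_{i\le l}\theta_iX_iR_i^\top .
$$

*Step 2: A potential.* Define a random reply $\Xi_l$ by taking a fresh copy $G'$ of $G$ and rounding each entry of $G'U_l$ to an adjacent multiple of $\frac1{10}$. The roundings are independent and unbiased. Then $\Xi_l$ is centered, and Hoeffding's lemma gives $\mathbb Ee^{\langle\Theta,\Xi_l\rangle}\le e^{\|\Theta\|_2^2}$.

For a complete history $\pi$ of the game, set $\Phi(\pi)=\|V_\ell\|_{\mathcal H}$. For a history of rounds $0,\dots,l-1$, set
$$
\Phi(\pi)=\max_{z_l,\theta_l}\ \mathbb E\,\Phi(\pi,z_l,\theta_l,\Xi_l).
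$$
This function is finite and does not depend on $G$. By Jensen's inequality, its value after round $l$ is at least $\|V_l\|_{\mathcal H}$.

Let the opponent play maximizing moves against random replies. For each $\Theta$, the process
$$
\exp\Big(\langle\Theta,V_l\rangle-\sum_{i\le l}\|\Theta R_i\|_2^2\Big)
$$
is a supermartingale. Thus $\mathbb Ee^{\langle\Theta,V_\ell\rangle}\le e^{\|\Theta\|_2^2}$. By (T1) and Lemma 1, $\Phi(\emptyset)=\mathbb E\|V_\ell\|_{\mathcal H}\lesssim\sqrt p$.

Call a reply $X_l$ *admissible* if
$$
\|X_l\|_2\le2\sqrt{\nu_l},\qquad \Phi(\pi,z_l,\theta_l,X_l)\le(1+2^{-l})\Phi(\pi).
$$
The reply $0$ is admissible when $\tau_l=0$. Along any history of admissible replies,
$$
\|V_l\|_{\mathcal H}\le e^2\,\Phi(\emptyset)\lesssim\sqrt p .
\tag{6}
$$

*Step 3: Admissible replies correlated with $G$.* A *position* at round $l$ is an admissible history of the earlier rounds, together with a move $(z_l,\theta_l)$. Fix a position with $\tau_l>0$, and let $\mathcal K$ be its set of admissible replies.

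By Markov's inequality, $\Xi_l$ meets the condition on $\Phi$ with probability at least $2^{-l-1}$. Since $\mathbb E\|GU_l\|_2^2=\nu_l$, (T2) shows that
$$
0.9\sqrt{\nu_l}\le\|GU_l\|_2\le1.1\sqrt{\nu_l}
\tag{7}
$$
except with probability exponentially small in $\nu_l$. The same holds for $G'$, and rounding moves $G'U_l$ by at most $0.1\sqrt{\nu_l}$. Hence $\mathbb P(\Xi_l\in\mathcal K)\ge2^{-l-2}$.

It follows that the convex 1-Lipschitz function
$$
f(G)=\operatorname{dist}(GU_l,\operatorname{conv}\mathcal K)
$$
is at most $0.1\sqrt{\nu_l}$ with probability at least $2^{-l-2}$. As $\nu_l\ge p2^l$, (T2) forces its median to be at most $0.2\sqrt{\nu_l}$.

Therefore (7) and $f(G)\le0.3\sqrt{\nu_l}$ both hold except with probability $e^{-\kappa_0\nu_l}$, where $\kappa_0\in(0,1]$ does not depend on $b$. In that event, some point of $\operatorname{conv}\mathcal K$ has inner product at least $0.9\cdot0.6\,\nu_l$ with $GU_l$. By linearity, some $X_l\in\mathcal K$ satisfies
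$$
\langle X_l,GU_l\rangle\ge\nu_l/2 .
\tag{8}
$$

Round $i$ has at most $4^{\nu_i/b}$ moves. By a volume estimate, each has at most $e^{5\nu_i}$ admissible replies. So there are at most $e^{13\nu_l/b}$ positions at round $l$. Fix $b\ge26/\kappa_0$. Then a reply satisfying (8) exists at every position with $\tau_l>0$, except with probability $\sum_le^{-\kappa_0\nu_l/2}$.

*Step 4: Increments.* At a fixed position in round $l\ge1$, the variable $\langle V_{l-1},GZ(z_l-z_{l-1})\rangle$ is linear in $G$. Its coefficient matrix has Frobenius norm at most $\|V_{l-1}\|_{\mathcal H}\|z_l-z_{l-1}\|_2$. By (6),
$$
\langle V_{l-1},GZ(z_l-z_{l-1})\rangle\ge-Kp\,b^{l/2}\|z_l-z_{l-1}\|_2
\tag{9}
$$
except with probability $e^{-\nu_l}$. The same union bound applies. Thus, with probability at least $1-e^{-\kappa p}$, the conclusions of Steps 3 and 4 hold at all positions. Fix such a $G$.

*Step 5: Conclusion.* Fix $z\in\mathcal Z$ and $r\ge1$. Write $\varsigma_i=\varsigma_i(Z(z))$, and choose a nonincreasing sequence $\vartheta_i$ attaining $\|Z(z)\|_{[r]}$. Put $i_l=3b^l-2$.

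Let the opponent play a nearest point $z_l\in\mathcal Z_l$ to $z$, and the weight $\theta_l$ obtained by rounding $\vartheta_{i_l}$ upward. Monotonicity gives
$$
\|Z(z)\|_{[r]}\le3b\sum_lb^l\theta_l\varsigma_{i_l},\qquad \sum_lb^l\theta_l^2\le2r+4\le6r .
\tag{10}
$$
Weyl's inequality, applied to $Z(z)=Z(z_l)\Pi_l+Z(z_l)(I-\Pi_l)+Z(z-z_l)$, gives
$$
\varsigma_{i_l}\le\tau_l+b^{-l/2}\|z-z_l\|_2 .
\tag{11}
$$
Reply as in (8), or with $0$ when $\tau_l=0$. Since $z_\ell=z$, telescoping yields
$$
\langle V_\ell,GZ(z)\rangle=\sum_{l=0}^\ell\theta_l\tau_l\langle X_l,GU_l\rangle+\sum_{l=1}^\ell\langle V_{l-1},GZ(z_l-z_{l-1})\rangle .
$$
By (5) and (8)–(11), the right side is at least
$$
\frac p{6b}\|Z(z)\|_{[r]}-K\sqrt p\,w(\mathcal Z).
$$
By orthogonality and (10), $\|V_\ell\|_2^2\le24pr$. The left side is therefore at most $p\sqrt{24r}\,\|Az\|_2$. This proves (4). ∎

*Remark.* The second condition in (3) cannot be dropped. Let $\mathcal H$ be the identity on $\mathbb C^{n\times n}$, and let $\mathcal Z$ consist of the orthogonal projections of corank $p$. Then $w(\mathcal Z)\lesssim p\sqrt n$. Yet $\mathcal Z$ always contains a null vector of nuclear norm $n-p$, so (4) fails when $p\ll n$.

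### C. Example: Circulant sensor profiles

Identical sampling with random circulant profiles was observed numerically in [1] to give the full gain. The bound of [3] for this setting has additional logarithms. With many sensors, Theorem 2 gives the optimal order.

**Corollary 3.** *Let $H_c=C^{-1/2}F^*\operatorname{diag}(\Lambda e_c)F$, where $F$ is the unitary DFT and $\Lambda\in\mathbb C^{N\times C}$ has independent entries uniform on the unit circle, independent of $G$. Suppose that*
$$
\min\{p,C\}\gtrsim\log(2N),\qquad N\gtrsim sC,\qquad m\gtrsim s\log(eN/s).
$$
*With probability at least $1-e^{-\kappa p}-e^{-\kappa C^2}$, every $x$ satisfies $\|x-\hat x\|_2\lesssim\sigma_s(x)_1/\sqrt s+\eta$.*

*Proof.* Let $\Lambda_J$ consist of $C$ rows of $\Lambda$. Hölder's inequality gives $\|\Lambda_J\|_*\ge C^3/\|\Lambda_J^*\Lambda_J\|_2$, and $\mathbb E\|\Lambda_J^*\Lambda_J\|_2^2\le2C^3$. The nuclear norm is $\sqrt C$-Lipschitz. By (T2) and a union bound, $\|\Lambda_J\|_*\gtrsim C^{3/2}$ for all $J$, except with probability $e^{-\kappa C^2}$.

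Let $\|z\|_2=1$. If $\|Fz\|_\infty^2\le1/C$, then $|Fz|^2$ is a convex combination of the vectors $\mathbf 1_J/C$. Concavity of $X\mapsto\operatorname{tr}X^{1/2}$ then gives $\|\mathcal Hz\|_*\gtrsim\sqrt C$. Otherwise $\|z\|_1\ge\sqrt{N/C}$. Hence every $z$ satisfies
$$
\|z\|_2\lesssim C^{-1/2}\|\mathcal Hz\|_*+\sqrt{C/N}\,\|z\|_1 .
$$
Apply Theorem 2 with $r=C$ to the unit ball of $\|z\|_2+\|z\|_1/\sqrt s$. Its width is $O(\sqrt{s\log(eN/s)})$. Under our hypotheses, this gives $\|z\|_2\le\|z\|_1/(4\sqrt s)+K\|Az\|_2$ for all $z$.

Finally, $z=\hat x-x$ satisfies $\|z\|_1\le2\sqrt s\,\|z\|_2+2\sigma_s(x)_1$ and $\|Az\|_2\le2\eta$. ∎

## III. Identical sampling with diagonal profiles: Necessary and sufficient conditions

### A. Signal model

Now let the $H_c$ be diagonal. The *signature* of pixel $j$ is $h_j=((H_c)_{jj})_{c=1}^C$, which is a unit vector by joint isometry. We have $\mathcal Hz=\sum_jz_je_jh_j^\top$. Write $\Sigma_T=\sum_{j\in T}h_jh_j^*$.

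**Definition 4 (Balanced supports).** Let $q\ge1$ and $0<\gamma\le1$. A set $S$ is *$(q,\gamma)$-balanced* if every $T\subset S$ and every subspace $E\subset\mathbb C^C$ satisfy
$$
|T|\le q\dim E+\gamma^{-1}\sum_{j\in T}\operatorname{dist}(h_j,E)^2 .
\tag{12}
$$

For integer $q$ and $\gamma\to0$, this becomes the Rado–Horn condition for splitting $(h_j)_{j\in S}$ into $q$ linearly independent families [18]. Every set of size at most $q$ is balanced. Capacities $q$ add under disjoint unions.

The minimum over $E$ of the right side of (12) is $\sum_i\min\{q,\lambda_i(\Sigma_T)/\gamma\}$. Thus (12) for all $E$ is equivalent to
$$
|T|\le q\operatorname{tr}(I-M)+\gamma^{-1}\operatorname{tr}(M\Sigma_T)\qquad\text{for all }0\preceq M\preceq I .
\tag{13}
$$
Since $\min\{q,2\lambda\}\ge2\lambda-\lambda^2/q$, a set $S$ is $(q,\frac12)$-balanced whenever
$$
\|\Sigma_T\|_2^2=\sum_{i,j\in T}|h_i^*h_j|^2\le q|T|\qquad\text{for all }T\subset S .
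\tag{14}
$$

### B. Necessary condition

Let $D\ge1$. Call $T$ *$(p,D)$-recoverable* if some $G\in\mathbb C^{p\times N}$ with column norms at most $\sqrt p$, and some decoder, give $\ell_1$ error at most $D\sqrt{|T|}\,\eta$. This must hold for all $x$ supported in $T$, all $\eta\ge0$, and all $\|e\|_2\le\eta$.

Both $G$ and the decoder may depend on $T$, and the decoder knows $\eta$. An $\ell_2$ error bound of $D\eta$ is sufficient for this property.

**Theorem 5 (Necessity).** *If $T$ is $(p,D)$-recoverable, then (12) holds for $T$ and every $E$, with $q=2p$ and $\gamma=D^{-2}$. The signatures need not have unit norm here.*

*Proof.* Assume $T\ne\emptyset$, and let $z$ be supported in $T$. Both $z$ and $-z$ are consistent with $y=0$ and $\eta=\|Az\|_2$. Hence $\|z\|_1\le D\sqrt{|T|}\,\|Az\|_2$.

Write $A=A'+A''$ on $\mathbb C^T$, by splitting each $h_j$ into its components in $E$ and $E^\perp$. Then
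$$
\operatorname{rank}A'\le p\dim E,\qquad \|A''\|_2^2\le\sum_{j\in T}\operatorname{dist}(h_j,E)^2 .
$$
Let $\Pi$ project onto $\ker A'$, of dimension $\nu\ge|T|-p\dim E$. For a random sign vector $\epsilon$,
$$
\nu=\mathbb E\langle\epsilon,\Pi\epsilon\rangle\le\mathbb E\|\Pi\epsilon\|_1\le D\sqrt{|T|}\ \mathbb E\|A''\Pi\epsilon\|_2\le D\sqrt{|T|}\,\|A''\|_2 .
$$
Now use $\nu^2/|T|\ge2\nu-|T|\ge|T|-2p\dim E$. ∎

### C. Uniform recovery guarantee

**Lemma 6 (Dual signatures).** *If $S$ is $(q,\gamma)$-balanced, there are vectors $w_j$, $j\in S$, with*
$$
w_j^*h_j=1,\qquad\|w_j\|_2^2\le18/\gamma,\qquad\sum_{j\in S}w_jw_j^*\preceq(18q/\gamma)I .
$$

*Proof.* Given weights $a_j\ge0$, process $S$ in decreasing order of weight, starting from $M=I$. If $h_j^*Mh_j\ge\gamma/2$, accept $j$ and set
$$
w_j=\frac{Mh_j}{\sqrt{h_j^*Mh_j}},\qquad M\leftarrow M-w_jw_j^*/q .
$$
Otherwise reject $j$ and set $w_j=0$.

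Before each update, $w_jw_j^*\preceq M$. So $M$ decreases and stays positive semidefinite. The resulting family lies in the compact convex set $\mathcal W$ defined by $\|w_j\|_2\le1$ and $\sum_jw_jw_j^*\preceq qI$.

At any stage, let $t$ be the number of accepted indices and $T$ the set of rejected ones. Then (13) gives $|T|\le t+|T|/2$. Thus at least a third of every initial segment is accepted. Summation by parts gives
$$
\sum_ja_j\operatorname{Re}w_j^*h_j\ge\sqrt{\gamma/18}\,\sum_ja_j .
$$
By the minimax theorem, a single family in $\mathcal W$ has $\operatorname{Re}w_j^*h_j\ge\sqrt{\gamma/18}$ for all $j$. Rescale its members. ∎

For any vectors with $w_j^*h_j=1$, testing against $W=\sum_j\xi_je_jw_j^\top$ shows that
$$
\langle\xi,z\rangle\le\max\Big\{\Big\|\sum_j|\xi_j|^2w_jw_j^*\Big\|,\ \frac1r\sum_j|\xi_j|^2\|w_j\|_2^2\Big\}^{1/2}\|\mathcal Hz\|_{[r]} .
\tag{15}
$$
In particular, if $S$ is $(q,\gamma)$-balanced and $r\ge\max\{1,|S|/q\}$, then
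$$
\|z_S\|_1\le\sqrt{18q/\gamma}\ \|\mathcal Hz\|_{[r]}\qquad(z\in\mathbb C^N).
\tag{16}
$$

The next lemma bounds the right side. It extends the Garnaev–Gluskin inequality [20] from $\|z\|_2$ to $\|\mathcal Hz\|_*$, a norm known in statistics as the trace Lasso [19].

For use in §IV, we include an orthogonal projection $P$ on $\mathbb C^C$. Put $\mathcal H_Pz=(\mathcal Hz)P^\top$. For the indices with $v_j:=\|Ph_j\|_2>0$, put $u_j=Ph_j/v_j$. Sums below run over these indices.

**Lemma 7 (Localized width bound).** *Let $L,r\ge1$, and let the vectors $w_j$ satisfy $w_j^*u_j=1$. Put $\mu=\max_j\|w_j\|_2^2$ and*
$$
\beta=\Big\|\sum_je^{-L/v_j^2}w_jw_j^*\Big\|+\frac1r\sum_je^{-L/v_j^2}\|w_j\|_2^2+\mu\log(2N).
$$
*If $p\gtrsim\beta$, then with probability at least $1-e^{-\kappa p}$,*
$$
\|\mathcal H_Pz\|_{[r]}\lesssim\sqrt{L/p}\,\|z\|_1+\sqrt r\,\|Az\|_2\qquad\text{for all }z .
$$

*Proof.* Let $\mathcal H'$ and $A'$ be the maps in (1) for the unit signatures $u_j$. For $\zeta_j=v_jz_j$, the matrices $\mathcal H'\zeta$ and $\mathcal H_Pz$ agree up to zero rows, and $\|A'\zeta\|_2\le\|Az\|_2$. Consider
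$$
\mathcal Z=\Big\{\zeta:\ \sqrt L\sum_j|\zeta_j|/v_j+\sqrt\beta\,\|\mathcal H'\zeta\|_{[r]}\le1\Big\}.
$$
We claim that $w(\mathcal Z)\lesssim1$.

Put $\xi_j=g_j\mathbf 1\{|g_j|>2\sqrt L/v_j\}$. Then $\langle g-\xi,\zeta\rangle\le2$ on $\mathcal Z$. Since $|g_j|^2$ is exponential with mean 2,
$$
\mathbb Ee^{|\xi_j|^2/4}-1\le2e^{-L/v_j^2},\qquad \mathbb E|\xi_j|^2\le8e^{-L/v_j^2}.
$$
By convexity,
$$
\mathbb E\exp\big(|\xi_j|^2w_jw_j^*/(4\mu)\big)\preceq I+2e^{-L/v_j^2}w_jw_j^*/\mu .
$$
Apply (T3) on the span of the $w_j$, which has dimension at most $N$. Both terms inside the maximum in (15) then have mean at most $8\beta$. This proves the claim.

Since $\mu\ge1$, Theorem 2 applies. By homogeneity,
$$
\|\mathcal H_Pz\|_{[r]}\lesssim\sqrt{L/p}\,\|z\|_1+\sqrt{\beta/p}\,\|\mathcal H_Pz\|_{[r]}+\sqrt r\,\|Az\|_2 .
$$
The middle term is absorbed into the left side. ∎

**Theorem 8 (Uniform recovery on balanced supports).** *Let the profiles be diagonal and jointly isometric, and let $1\le q\le s\le N$. Suppose $\{1,\dots,N\}$ is $(Q,\gamma)$-balanced, which always holds with $Q=N$. If*
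$$
p\gtrsim\gamma^{-1}\big(qL+\log(2N)\big),\qquad L=\log\big(e\max\{Q/q,\ N/s\}\big),
$$
*then with probability at least $1-e^{-\kappa p}$,*
$$
\|x-\hat x\|_1\lesssim\|x_{S^c}\|_1+\sqrt{s/\gamma}\;\eta
$$
*simultaneously for all $x\in\mathbb C^N$ and all $(q,\gamma)$-balanced sets $S$ with $|S|\le s$.*

*Proof.* Take dual signatures for $\{1,\dots,N\}$ from Lemma 6. Apply Lemma 7 with $P=I$ and $r=s/q$. By the choice of $L$, we have $\beta\lesssim\gamma^{-1}(q+\log(2N))$. Together with (16), this gives
$$
\|z_S\|_1\le\tfrac14\|z\|_1+K\sqrt{s/\gamma}\,\|Az\|_2
\tag{17}
$$
for all $z$ and all such $S$. For $z=\hat x-x$, optimality gives $\|z\|_1\le2\|z_S\|_1+2\|x_{S^c}\|_1$, and feasibility gives $\|Az\|_2\le2\eta$. ∎

**Corollary 9 (Comparison with the best known-support scheme).** *Let the profiles be diagonal and jointly isometric. Suppose every set of size at most $s$ is $(p_0,D)$-recoverable. If*
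$$
p\gtrsim D^2\big(p_0\log(eN/s)+\log(2N)\big),
$$
*then with probability at least $1-e^{-\kappa p}$, every $x$ satisfies $\|x-\hat x\|_1\lesssim\sigma_s(x)_1+D\sqrt s\,\eta$.*

*Proof.* By Theorem 5, all these sets are $(q,D^{-2})$-balanced with $q=\min\{2p_0,s\}$. Partitioning $\{1,\dots,N\}$ into such sets gives $Q=q\lceil N/s\rceil$. Apply Theorem 8. ∎

The factor $\log(eN/s)$ is already necessary for $C=1$ [17, Ch. 11]. Thus, for fixed $D$ and up to the additive logarithm, an unknown support costs no more with any diagonal array than with one sensor.

Theorem 8 also gives a converse to Theorem 5. Take $Q=N$, $s=|T|$, capacity $\min\{q,|T|\}$ and Rademacher sampling. Every nonempty subset $T$ of a $(q,\gamma)$-balanced set is then $(p,K\gamma^{-1/2})$-recoverable once $p\gtrsim\gamma^{-1}q\log(2N)$.

### D. Examples

*1) Sparse and distributed vectors.* In the model of [1], the pixels are divided into levels $I_1,\dots,I_J$. A support has size at most $s$ and meets each level in at most $\lambda s/J$ points. Then (14) holds with
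$$
q=\frac{\lambda s}J\max_i\sum_{a=1}^J\max_{j\in I_a}|h_i^*h_j|^2\le\frac{\lambda s}C\,\Upsilon_{\mathrm{idt}} .
$$
Here $\Upsilon_{\mathrm{idt}}$ is the parameter of [1], which uses first powers of the correlations. So $m\gtrsim\lambda s\Upsilon_{\mathrm{idt}}\log(2N)$ gives uniform recovery of this model. A uniform guarantee of this kind was anticipated in [3, §4.2].

*2) Oscillatory profiles.* Let $h_j=C^{-1/2}(e^{2\pi\mathrm icj/N})_c$, where $C$ divides $N$. Take $C$ equal intervals as levels. If $l\ge1$ whole intervals separate $i$ and $j$ along the shorter arc, then $|h_i^*h_j|\le1/(2l)$. Thus (14) holds with $q=\min\{s,4\lambda s/C\}$.

Since $\sum_jh_jh_j^*=(N/C)I$, we may take $Q=N/C$. Uniform recovery follows from
$$
m\gtrsim\lambda s\log(eN/s)+C\log(2N).
$$
In [1], the gain in this example was supported by a numerical calculation.

## IV. Wave sensors: The limit of the multi-sensor gain

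### A. Setup

Let $d\ge2$, and let the pixels form the grid $\{1,\dots,N^{1/d}\}^d$. A *wave array* is a smooth map $h:[\frac12,N^{1/d}+\frac12]^d\to\mathbb C^C$ satisfying
$$
\Delta h+k^2h=0,\qquad\|h(\cdot)\|_2\le1 .
$$
Its signatures are $h_j=h(j)$. We assume $s\le N$ and $s^{-1/d}\le k\le1$, and put
$$
p_*=k^{1-d}s^{1/d}\le s .
$$

For unit vectors $\omega_c$, the plane waves $h(\mathbf y)=C^{-1/2}(e^{\mathrm ik\omega_c\cdot\mathbf y})_c$ form a jointly isometric wave array. Draw the directions independently and uniformly. The Fourier transform of the uniform measure on the sphere is $O((1+|\cdot|)^{-(d-1)/2})$ [23, Ch. VIII]. Hoeffding's inequality and a union bound therefore give directions for which
$$
|h_i^*h_j|^2\lesssim(1+k|i-j|)^{1-d}+\frac{\log(2N)}C\qquad\text{for all }i,j .
\tag{18}
$$
Call such an array *full* if $C\ge(kN^{1/d})^{d-1}\log(2N)$. In that case the last term in (18) can be omitted.

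### B. Matching bounds

The following lemma is a form of the classical count of degrees of freedom of a wave field [21].

**Lemma 10 (Local dimension).** *Suppose $\Delta h+k^2h=0$ and $\|h\|_2\le1$ on a ball of radius $\rho$. For $0<\epsilon\le1$, there is a subspace $E$ with*
$$
\dim E\lesssim(k\rho+\log(2/\epsilon))^{d-1}
$$
*such that $\operatorname{dist}(h(\mathbf y),E)\le\epsilon$ on the concentric ball of radius $\rho/(2e(d+1))$.*

*Proof.* Center the ball at $0$. The function $h(\mathbf y)e^{kt}$ is harmonic in $d+1$ variables, and bounded by $e^{k\rho}$ on the ball of radius $\rho$. By [22, Thm. 2.10], its directional derivatives of order $l$ at $0$ have norm at most $((d+1)l/\rho)^le^{k\rho}$.

On the smaller ball, the degree-$l$ Taylor term of $h$ is therefore at most $2^{-l}e^{k\rho}$. Since $h$ is analytic, truncation at degree $\ell=\lceil\log_2(e^{k\rho}/\epsilon)\rceil$ leaves error at most $\epsilon$.

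Let $E$ be spanned by the derivatives $\partial^\alpha h(0)$ with $|\alpha|\le\ell$. By the Helmholtz equation, those with $\alpha_d\le1$ already span $E$. Hence $\dim E\le2(\ell+1)^{d-1}$. ∎

**Theorem 11 (Optimal sampling for wave sensors).**

*(a) For every wave array, with any number of sensors, there is a set $T$ with $|T|\le s$ that is $(p,D)$-recoverable only if*
$$
p\ge\frac{\kappa\,s}{(ks^{1/d}+\log(2D))^{d-1}} .
$$
*In particular, order $p_*$ is necessary whenever $\log D=O(ks^{1/d})$.*

*(b) For a full plane-wave array, suppose $p\gtrsim p_*+\log^{d+1}(3N)$. With probability at least $1-e^{-\kappa p}$, every $x\in\mathbb C^N$ satisfies*
$$
\|x-\hat x\|_1\lesssim\sigma_s(x)_1+\sqrt s\,\log\log(16N)\,\eta .
$$

When $ks^{1/d}\ge\log^{d+1}(3N)$, the two sample counts agree up to a constant. The noise amplification in (b) then lies well within the range covered by (a).

*Proof of (a).* For bounded $s$, the claim follows from $p\ge1$. Otherwise, apply Lemma 10 at the center of the grid, with $\rho=s^{1/d}/2$ and $\epsilon=1/(2D)$. The set $T$ of pixels in the smaller ball satisfies $s\lesssim|T|\le s$. Theorem 5 gives $|T|\le2p\dim E+|T|/4$. ∎

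*Proof of (b).* Theorem 8 alone would lose a factor $\log(eN/s)$. We remove it by projecting the data onto the fields seen near the dense parts of a support.

Ordering lattice points by distance in (18) shows that every set $T$ satisfies
$$
\|\Sigma_T\|_2^2\lesssim p_*\,|T|\,(|T|/s)^{1/d}.
\tag{19}
$$

*Step 1: One projection.* Let $P$ have rank at most $Ms/p_*$, where $M\ge2$, and let $r\ge s/p_*$. We claim that, except with probability $e^{-\kappa p}$,
$$
\|\mathcal H_Pz\|_{[r]}\lesssim\sqrt{\frac{\log M}p}\,\|z\|_1+\sqrt r\,\|Az\|_2\qquad\text{for all }z .
\tag{20}
$$
Use the notation of Lemma 7, and put $J_l=\{j:2^{-l-1}<v_j\le2^{-l}\}$ for $l\ge0$. Then
$$
4^{-l-1}|J_l|\le\operatorname{tr}(P\Sigma_{J_l})\le\sqrt{\operatorname{rank}P}\ \|\Sigma_{J_l}\|_2 .
$$
By (19), $(|J_l|/s)^{1-1/d}\lesssim16^lM$. Since $d\ge2$, it follows that
$$
|J_l|\lesssim256^lM^2s,\qquad(|J_l|/s)^{1/d}\lesssim16^lM .
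$$
For $T\subset J_l$, we have $\sum_{j\in T}u_ju_j^*\preceq4^{l+1}P\Sigma_TP$. So the signatures $(u_j)_{j\in J_l}$ satisfy (14) with $q\lesssim256^lMp_*$.

Choose their duals by Lemma 6, separately for each $l$. Take $L=1+2\log M$, so that $e^{-L/v_j^2}\le M^{-2}e^{-4^l}$ on $J_l$. Then
$$
\beta\lesssim(p_*+s/r)\sum_{l\ge0}256^le^{-4^l}+\log(2N)\lesssim p_*+\log(2N).
$$
Lemma 7 now gives (20).

*Step 2: A small family of projections.* Cover the grid by disjoint cubes of side $\lceil s^{1/d}\rceil$. The array $h$ extends to all of $\mathbb R^d$ with unit norm. By Lemma 10, each cube $B$ has a subspace $E_B$ within distance $\frac12$ of all its signatures, with
$$
\dim E_B\lesssim(ks^{1/d})^{d-1}=s/p_* .
$$
Put $t_0=\lceil d\log_2\log(3N)\rceil$ and $r_t=2^{t/d}s/p_*$.

For each $0\le t<t_0$ and each family of at most $2^{t+1}$ cubes, apply (20) to the projection onto the sum of their spaces $E_B$. Here $r=r_t$, and $M=M_t$ satisfies $\log M_t\lesssim t+1$. For $t=t_0$, apply (20) to the projection onto the span of all signatures, with $r=r_{t_0}$ and $M_{t_0}=2N$.

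There are $\exp(O(\log^{d+1}(3N)))$ inequalities in total. After decreasing $\kappa$, they all hold with probability at least $1-e^{-\kappa p}$.

*Step 3: Decomposition by density.* Let $|S|\le s$. For $t<t_0$, let $S_t$ be the part of $S$ in cubes $B$ with
$$
2^{-t-1}s<|S\cap B|\le2^{-t}s .
$$
There are at most $2^{t+1}$ such cubes. Let $S_{t_0}$ be the remainder. For every $t\le t_0$, each cube contains at most $2^{-t}s$ points of $S_t$.

Fix $i\in S_t$. Its own cube and the adjacent cubes contribute $O(k^{1-d}(2^{-t}s)^{1/d})$ to $\sum_{j\in S_t}|h_i^*h_j|^2$. A ball of radius $\rho\ge s^{1/d}$ contains $O(2^{-t}\rho^d)$ points of $S_t$. Hence the $l$-th nearest of the remaining points is at distance $\gtrsim(2^tl)^{1/d}$, and these points contribute $O(2^{-t(d-1)/d}p_*)$. Altogether,
$$
\sum_{j\in S_t}|h_i^*h_j|^2\lesssim2^{-t/d}p_* .
$$

Let $P$ be the projection from Step 2 associated with $S_t$. On $S_t$ we have $v_j^2\ge\frac34$. Therefore $(u_j)_{j\in S_t}$ satisfies (14) with $q=K2^{-t/d}p_*$. Apply (16) to these signatures and the vector $(v_jz_j)$, and then use (20). This yields
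$$
\|z_{S_t}\|_1\lesssim\sqrt{\frac{p_*}p}\,\sqrt{2^{-t/d}\log M_t}\ \|z\|_1+\sqrt s\,\|Az\|_2 .
$$
The numbers $\sqrt{2^{-t/d}\log M_t}$ have bounded sum over $t\le t_0$. Consequently,
$$
\|z_S\|_1\le\tfrac14\|z\|_1+K(t_0+1)\sqrt s\,\|Az\|_2
$$
for all $z$ and all $|S|\le s$. Conclude as after (17). ∎

### C. Discussion: Recovery versus restricted isometry

For a smaller array satisfying (18), all $s$-sets are $(q,\frac12)$-balanced with $q\lesssim p_*+s\log(2N)/C$. By Theorem 8, the gain is thus linear in $C$, up to logarithms, until $C$ reaches $(ks^{1/d})^{d-1}$. By Theorem 11(a), it then stops. This number is the surface area, measured in wavelengths, of a ball of $s$ pixels.

Restricted isometry has a different threshold, because of Knapp's example from Fourier restriction theory [23]. Take $k=1$, $s\le N^{(d+1)/(2d)}$ large, any plane-wave array, and any $\pm1$ sampling matrix. Put $R=s^{2/(d+1)}$.

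Some spherical cap of radius $R^{-1/2}$ contains a fraction $\gtrsim R^{-(d-1)/2}$ of the directions. Let $S$ be a tube parallel to its axis, of length $\kappa R$ and radius $\kappa\sqrt R$, centered in the grid. For small $\kappa$, we have $s\lesssim|S|\le s$, and the waves in the cap keep nearly constant relative phases on $S$. So some unit vector $u$ satisfies $\sum_{j\in S}|u^*h_j|^2\gtrsim R$.

This sum is the squared Frobenius norm of the map $z\mapsto(Az)\bar u$ on $\mathbb C^S$, and that map has rank at most $p$. Hence some $s$-sparse unit vector satisfies $\|Az\|_2^2\gtrsim R/p$.

A bounded upper isometry constant therefore requires at least order $s^{2/(d+1)}$ measurements per sensor. In three dimensions this is $s^{1/2}$, whereas Theorem 11 gives uniform recovery by basis pursuit from $O(s^{1/3}+\log^4(3N))$.
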